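# PRIVATE PROTOTYPE SCORE BOUNDS BY INTERPOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A private prototype classifier scores a query by its distance to a class mean formed from a noisy sum and a noisy count. Anonymous (2027) bound the deviation from the non-private score for three distance-corrected classifiers: correction-only, PDC, and PRDC. The last two shrink the noisy mean by an amount that depends on the release, and PRDC also selects its target from the release. We give a simpler proof of this theorem, with the same assumptions and constants. We observe that the noise in a regularized score and the claimed bound on it satisfy the same exact interpolation identity in the shrinkage weight. It therefore suffices to check the two ends of the interpolation, and both concern only the unregularized mean. We prove every inequality used, including the Gaussian tail bounds.

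## 1 INTRODUCTION

Nearest-prototype rules need only one mean vector per class, which makes them convenient for private learning on frozen features (Snell et al., 2017; Wahdany et al., 2025). Noise in a released mean increases the expected squared distance to it, and the increase is largest for rare classes. Anonymous (2027) remove this increase from the score and also regularize the mean. *Projected distance correction* (PDC) shrinks it toward the origin, while *public-regularized distance correction* (PRDC) shrinks it toward an average of retrieved public features. Their main result, Theorem 2, bounds the gap between each corrected score and the clean score.

The original proof carries the regularization through the concentration argument. It expands a score with three coefficients and controls five families of random quantities. The result is a five-term remainder bound with two logarithmic levels, which is then relaxed to the stated bound.

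We remove the regularization before using any probability. At shrinkage weight $w$, the noise in the score is $w^2$ times the correction-only error plus $w(1-w)$ times a linear error. The stated bound splits with exactly the same coefficients. What remains is to estimate one squared distance and one linear form per target, and these are standard Gaussian estimates once the count is fixed. No intermediate remainder bound is needed. Section 4 states the two steps, and Appendix A proves them.

## 2 NOISY SUMS AND COUNTS

### 2.1 Setting

Write $\|\cdot\|$ for the Euclidean norm and $\mathcal B=\{y\in\mathbb R^d:\|y\|\le r\}$ for the feature ball. Class $c\in[C]$ has $n_c$ training features in $\mathcal B$, with sum $S_c$. When $n_c\ge1$, its clean mean is $\mu_c=S_c/n_c\in\mathcal B$. The training data, a query $x\in\mathcal B$, and a public bank $a_1,\dots,a_M\in\mathcal B$ are fixed throughout.

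### 2.2 The release

For noise scales $\sigma_S,\sigma_n>0$, the mechanism outputs

$$Y_c=S_c+Z_c,\quad Z_c\sim\mathcal N(0,\sigma_S^2I_d),\qquad \widetilde n_c=n_c+\xi_c,\quad \xi_c\sim\mathcal N(0,\sigma_n^2),\tag{1}$$

with all noises independent. The clipped count, the noisy mean, and its per-coordinate variance given the count are

$$\widehat n_c=\max\{\widetilde n_c,1\},\qquad \widetilde\mu_c=Y_c/\widehat n_c,\qquad v_c=\sigma_S^2/\widehat n_c^2.\tag{2}$$

## 3 CORRECTED PROTOTYPE SCORES

For a weight $w\in[0,1]$ and a target $b\in\mathcal B$, define a corrected score and its noiseless counterpart:

$$g_c^{w,b}(x)=-\|x-w\widetilde\mu_c-(1-w)b\|^2+w^2dv_c,\tag{3}$$

$$s_c^{w,b}(x)=-\|x-w\mu_c-(1-w)b\|^2.\tag{4}$$

The three scores of Anonymous (2027) are instances of Equation (3):

| Score | Weight $w$ | Target $b$ |
|---|---|---|
| $g_c^{\mathrm{corr}}$ | $1$ | $0$ |
| $g_c^{\mathrm{PDC}}$ | $\widehat n_c/\lambda_c$, where $\lambda_c=\max\{\widehat n_c,\lVert Y_c\rVert/r\}$ | $0$ |
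| $g_c^{\mathrm{PRDC}}$ | $\alpha_c=r^2/(r^2+dv_c)$ | $b_c$ |

Here $b_c$ is the average of the $K$ bank features with the largest values of $Y_c^\top a_j$. We use only that it lies in the convex hull of the bank.

## 4 RECOVERY OF CLEAN SCORES BY INTERPOLATION

We first state the theorem. We then reduce it to two estimates for the unregularized mean and record the consequence for class margins.

### 4.1 The deviation theorem

The clean score is $s_c^\star(x)=-\|x-\mu_c\|^2$. For $t\ge0$ and $L>0$, let

$$\mathcal R(t,L)=4tr(\sigma_S+r\sigma_n)\sqrt{2L}+2t^2\left[\sigma_S^2\sqrt{dL}+(\sigma_S+r\sigma_n)^2L\right].\tag{5}$$

**Theorem 1** (Clean-score deviation; Anonymous, 2027, Theorem 2). *Suppose every class is nonempty. Let $\delta\in(0,1)$, $L_0=\log(10C/\delta)$, and $L_M=\log(10CM/\delta)$. With probability at least $1-\delta$, all three inequalities below hold for all $c\in[C]$:*

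$$|g_c^{\mathrm{corr}}(x)-s_c^\star(x)|\le\mathcal R(1/\widehat n_c,L_0),\tag{6}$$

$$|g_c^{\mathrm{PDC}}(x)-s_c^\star(x)|\le4r\left(1-\frac{\widehat n_c}{\lambda_c}\right)\|\mu_c\|+\mathcal R(1/\lambda_c,L_0),\tag{7}$$

$$|g_c^{\mathrm{PRDC}}(x)-s_c^\star(x)|\le4r(1-\alpha_c)\|b_c-\mu_c\|+\mathcal R(\alpha_c/\widehat n_c,L_M).\tag{8}$$

### 4.2 Reduction to the unregularized mean

Fix a class and a level $L>0$, and drop $c$ and $x$ from the notation for scores. With $\eta=(\sigma_S+r\sigma_n)\sqrt{2L}/\widehat n$, Equation (5) reads

$$\mathcal R(w/\widehat n,L)=4r\eta w+\big(\eta^2+2v\sqrt{dL}\big)w^2.\tag{9}$$

The proof rests on two identities with matching coefficients:

$$g^{w,b}-s^{w,b}=w^2\,\big(g^{\mathrm{corr}}-s^\star\big)+2w(1-w)\,(x-b)^\top(\widetilde\mu-\mu),\tag{10}$$

$$\mathcal R(w/\widehat n,L)=w^2\,\mathcal R(1/\widehat n,L)+2w(1-w)\cdot2r\eta.\tag{11}$$

Comparing them term by term gives the first step.

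**Lemma 2** (Interpolation). *Let $A\subset\mathcal B$ be finite and nonempty. Suppose a release satisfies*

$$|g^{\mathrm{corr}}-s^\star|\le\mathcal R(1/\widehat n,L)\qquad\text{and}\qquad\max_{b\in A}\,|(x-b)^\top(\widetilde\mu-\mu)|\le2r\eta.\tag{12}$$

*Then, for every $w\in[0,1]$ and every $b$ in the convex hull of $A$,*

$$|g^{w,b}-s^{w,b}|\le\mathcal R(w/\widehat n,L).\tag{13}$$

The lemma is deterministic, so $w$ and $b$ may be chosen after seeing the release. The reduction also loses nothing. Equation (13) gives back the first condition in Equation (12) at $w=1$, and the second after dividing by $w$ and letting $w\to0$.

The second step verifies these conditions. It involves no weight, projection, or retrieval.

**Lemma 3** (Unregularized mean). *For a nonempty class and a fixed finite nonempty $A\subset\mathcal B$, Equation (12) fails with probability at most $(3+|A|)e^{-L}$.*

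Theorem 1 follows by taking $A$ to be the origin for correction-only and PDC, and the bank for PRDC.

### 4.3 Class margins

The same event gives the margin bound. For $h\in\{\mathrm{PDC},\mathrm{PRDC}\}$, let $B_c^h(x)=s_c^{w,b}(x)-s_c^\star(x)$, with $(w,b)$ as in Section 3. Let $R_c^h$ be the $\mathcal R$ term of Equation (7) or (8), respectively.

**Corollary 4** (Margins; Anonymous, 2027, Corollary 3). *In the setting of Theorem 1, with probability at least $1-\delta$, Equations (6)–(8) hold and, for both methods and all $c\ne j$,*

$$\Big|g_c^h(x)-g_j^h(x)-\big[s_c^\star(x)-s_j^\star(x)+B_c^h(x)-B_j^h(x)\big]\Big|\le R_c^h+R_j^h.\tag{14}$$

## 5 RELATED WORK

**Private prototypes and distance correction.** Wahdany et al. (2025) construct private prototypes for imbalanced data, and Aoshima & Yata (2014) debias squared distances in non-private classification. PDC, PRDC, Theorem 1, and Corollary 4 are due to Anonymous (2027), whose Appendix A.3 is the only earlier proof we know. We keep their separation of displacement from noise, their bounds on the displacement and the clipped count, and their union bound over the bank. Equation (10) is a regrouping of their score decomposition. Our contribution is to pair it with Equation (11), which makes their uniform remainder bound (their Lemma 4) and its subsequent relaxation unnecessary.

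**Gaussian quadratic forms and convex combinations.** The original proof cites the central chi-square inequality of Laurent & Massart (2000) and bounds the cross terms separately. Conditioning on the count lets us use the noncentral version of Birgé (2001, Lemma 8.1), which keeps the squared distance in one piece. We include its standard Chernoff proof; see also Spokoiny (2024, Lemma B.11). Combining a quadratic identity for mixtures with a bound at the vertices is a familiar device in aggregation (Dai et al., 2012; Lecué & Rigollet, 2014; Bellec, 2018).

## 6 CONCLUSION AND LIMITATIONS

The PDC and PRDC bounds follow by interpolation from the correction-only bound and a linear Gaussian estimate. The original proof is also elementary, and our gain is a shorter route to the same bounds. Like the original, the result concerns a fixed query and a bank chosen independently of the noise.

## AI USE STATEMENT

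An AI system produced the argument and the text of this note.

## REFERENCES

Anonymous. Distance-corrected private prototypes for long-tailed classification. Under review at ICLR, 2027.

Makoto Aoshima and Kazuyoshi Yata. A distance-based, misclassification rate adjusted classifier for multiclass, high-dimensional data. *Annals of the Institute of Statistical Mathematics*, 66(5):983–1010, 2014.

Pierre C. Bellec. Optimal bounds for aggregation of affine estimators. *The Annals of Statistics*, 46(1), 2018.

Lucien Birgé. An alternative point of view on Lepski's method. In *State of the Art in Probability and Statistics*, IMS Lecture Notes–Monograph Series 36, pp. 113–133, 2001.

Dong Dai, Philippe Rigollet, and Tong Zhang. Deviation optimal learning using greedy Q-aggregation. *The Annals of Statistics*, 40(3), 2012.

Béatrice Laurent and Pascal Massart. Adaptive estimation of a quadratic functional by model selection. *The Annals of Statistics*, 28(5):1302–1338, 2000.

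Guillaume Lecué and Philippe Rigollet. Optimal learning with Q-aggregation. *The Annals of Statistics*, 42(1), 2014.

Jake Snell, Kevin Swersky, and Richard Zemel. Prototypical networks for few-shot learning. In *Advances in Neural Information Processing Systems*, volume 30, 2017.

Vladimir Spokoiny. Finite sample expansions and risk bounds in high-dimensional SLS models. *arXiv preprint arXiv:2404.14227*, 2024.

Dariush Wahdany, Matthew Jagielski, Adam Dziedzic, and Franziska Boenisch. Differentially private prototypes for imbalanced transfer learning. *Proceedings of the AAAI Conference on Artificial Intelligence*, 39(20):20991–20999, 2025.

## A PROOFS OF THE MAIN RESULTS

Appendices A.1–A.3 contain the argument. Appendix A.4 proves the two classical Gaussian tail bounds that it uses.

### A.1 Interpolation

*Proof of Lemma 2.* The vector inside the norm in Equation (3) is $w(x-\widetilde\mu)+(1-w)(x-b)$. Hence

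$$g^{w,b}=w^2g^{\mathrm{corr}}-2w(1-w)(x-b)^\top(x-\widetilde\mu)-(1-w)^2\|x-b\|^2.$$

The same formula holds for $s^{w,b}$, with $s^\star$ and $\mu$ in place of $g^{\mathrm{corr}}$ and $\widetilde\mu$. Subtracting gives Equation (10). Equation (11) follows from Equation (9) and $w=w^2+w(1-w)$.

The second condition in Equation (12) bounds an affine function of $b$, so it extends to the convex hull of $A$. Each term on the right of Equation (10) is then at most the corresponding term of Equation (11) in absolute value. □

### A.2 The unregularized mean

Since $\|x-\mu\|\le2r$, factoring a difference of squares gives, for every $y\in\mathbb R^d$,

$$\big|\|x-y\|^2-\|x-\mu\|^2\big|\le\|y-\mu\|\,\big(\|x-y\|+2r\big).\tag{15}$$

*Proof of Lemma 3.* Split $\eta=p+q$, where $p=r\sigma_n\sqrt{2L}/\widehat n$ and $q=\sqrt{2vL}$, and put $\nu=S/\widehat n$. The map $t\mapsto\max\{t,1\}$ is 1-Lipschitz and fixes $n$, so

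$$\|\nu-\mu\|=|n-\widehat n|\,\|\mu\|/\widehat n\le r|\xi|/\widehat n.$$

Given $\xi$, the quantities $\nu$ and $v$ are fixed and $x-\widetilde\mu\sim\mathcal N(x-\nu,vI_d)$. Apply the Gaussian tail bounds (Lemma 5) to $\xi$, and to $x-\widetilde\mu$ conditionally on $\xi$. The following statements fail with probabilities at most $e^{-L}$, $|A|e^{-L}$, and $2e^{-L}$, respectively:

$$\|\nu-\mu\|\le p,\tag{16}$$

$$\max_{b\in A}\,|(x-b)^\top(\widetilde\mu-\nu)|\le2rq,\tag{17}$$

$$\big|g^{\mathrm{corr}}+\|x-\nu\|^2\big|\le2\|x-\nu\|q+q^2+2v\sqrt{dL}.\tag{18}$$

Suppose all three hold. Since $\|x-b\|\le2r$, Equations (16) and (17) give the second condition in Equation (12). For the first, add Equation (15) at $y=\nu$ to Equation (18), and use $\|x-\nu\|\le2r+p$:

$$\begin{aligned}|g^{\mathrm{corr}}-s^\star|&\le p(4r+p)+2(2r+p)q+q^2+2v\sqrt{dL}\\&=4r\eta+\eta^2+2v\sqrt{dL}=\mathcal R(1/\widehat n,L).\qquad\square\end{aligned}$$

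### A.3 The theorem and the margin corollary

*Proof of Theorem 1.* For each class, apply Lemma 3 with $A=\{0\}$ at level $L_0$, and with $A=\{a_1,\dots,a_M\}$ at level $L_M$. The total failure probability is at most

$$4Ce^{-L_0}+(3+M)Ce^{-L_M}\le\tfrac{4}{10}\delta+\tfrac{4}{10}\delta<\delta.$$

Outside this failure event, Lemma 2 gives Equation (13) for every class and both choices of $(A,L)$. The point $y=w\mu+(1-w)b$ lies in $\mathcal B$, so Equation (15) gives $|s^{w,b}-s^\star|\le4r(1-w)\|b-\mu\|$. Therefore

$$|g^{w,b}-s^\star|\le4r(1-w)\|b-\mu\|+\mathcal R(w/\widehat n,L).$$

The choices $(w,b,L)=(1,0,L_0)$, $(\widehat n_c/\lambda_c,0,L_0)$, and $(\alpha_c,b_c,L_M)$ give Equations (6), (7), and (8). □

*Proof of Corollary 4.* On the same event, Equation (13) states that $|g_c^h(x)-s_c^\star(x)-B_c^h(x)|\le R_c^h$ for every class. The triangle inequality for classes $c$ and $j$ gives Equation (14). □

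### A.4 Classical Gaussian tails

The second bound below is a slightly weakened form of Birgé (2001, Lemma 8.1).

**Lemma 5** (Gaussian tails). *Let $X\sim\mathcal N(u,vI_d)$ with $v>0$, let $L>0$, and put $q=\sqrt{2vL}$. For every fixed $y\in\mathbb R^d$,*

$$\Pr\big\{|y^\top(X-u)|>\|y\|q\big\}\le e^{-L},$$

$$\Pr\Big\{\big|\|X\|^2-\|u\|^2-dv\big|>2\|u\|q+q^2+2v\sqrt{dL}\Big\}\le2e^{-L}.$$

*Proof.* By scaling, take $v=1$. For independent standard normals $N,N'$, polar coordinates give $\Pr\{N^2>2L\}\le\Pr\{N^2+N'^2>2L\}=e^{-L}$. This proves the first bound.

For the second, put $Q=\|X\|^2-\|u\|^2-d$ and $V=d+2\|u\|^2$. For $|\theta|<1/2$, Gaussian integration gives

$$\log\mathbb E e^{\theta Q}=\frac{2\theta^2\|u\|^2}{1-2\theta}+\frac d2\big[-\log(1-2\theta)-2\theta\big]\le\frac{V\theta^2}{1-2|\theta|},$$

where we used $-\log(1-z)-z=\sum_{k\ge2}z^k/k\le z^2/(2-2|z|)$ for $|z|<1$. At $\theta=1/(2+\sqrt{V/L})$, the right side equals $\theta\sqrt{VL}$. For either sign, Markov's inequality then yields

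$$\Pr\big\{\pm Q>2\sqrt{VL}+2L\big\}\le e^{-\theta(\sqrt{VL}+2L)}=e^{-L}.$$

Finally, $\sqrt V\le\sqrt d+\sqrt2\,\|u\|$ gives $2\sqrt{VL}+2L\le2\|u\|q+q^2+2\sqrt{dL}$. □
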